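\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{sectsty}
\allsectionsfont{\sffamily\mdseries\upshape}

\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Xo}{\mathbf{X}_{\text{old}}}
\newcommand{\Xn}{\mathbf{X}_{\text{new}}}
\newcommand{\Kn}{\Sigma_{\text{new}}}
\newcommand{\re}{\operatorname{Re}}

\title{When is the uncorrected batch Kriging update conservative?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

Kriging update formulae assimilate new observations without solving the whole Kriging system again. The variance formula proposed in \cite{emery} for a batch of observations keeps only the diagonal of the batch's conditional covariance matrix. Chevalier and Ginsbourger \cite{cg} restored the missing terms, and gave a Brownian example in which the diagonal formula overestimates the variance. An error of this sign only widens prediction intervals. Here we ask when the error must have this sign, and how many observations it takes to reverse it.

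We first show that the diagonal formula never underestimates the variance if and only if the square of the Gaussian field is infinitely divisible. This property, the subject of a question of L\'evy, was characterized in \cite{griffiths,bapat,ek}. It holds for fractional Brownian motion on the line exactly when the Hurst index satisfies $H\le 1/2$ \cite{eisenbaum}. For the Brownian sheet it holds on all triples of points and fails on some quadruples \cite{ek}. We know of no result locating the number of points at which it fails for rough isotropic fields.

We then study that number. For the kernel $\exp(-|x-y|^{2H})$ on $\R^d$, the largest number $N_d(H)$ of observations up to which no design gives an underestimate satisfies
\[
N_2(H)\sim\frac4H\log\frac1H,\qquad N_d(H)\asymp\frac1H\quad(d\ge3),\qquad\text{as }H\to0,
\]
and its minimum over all dimensions is exactly $\lfloor 1/(1-2^{-H/(1-H)})\rfloor$, for every $H\in(0,1)$. The same number determines up to which size all marginals of the squared fractional Brownian field are infinitely divisible, and when negative Ordinary Kriging weights first appear for the power variogram.

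\section{Sign of the error in the parallel case}

\subsection{Notations and formulae}

Let $Z$ be a centered Gaussian field on a set $D$, with strictly positive definite covariance $C$. A \emph{configuration} consists of $n\ge0$ old points $\Xo$, a batch $\Xn$ of $k$ new points, and a target $x$, all distinct. Let $\Kn$ be the covariance matrix of the batch given the old observations. Let $\lambda_1,\dots,\lambda_k$ be the Simple Kriging weights of the batch when $Z(x)$ is predicted from all $n+k$ observations. The formulae of \cite{cg} and \cite{emery} are, respectively,
\begin{align}
\sigma^2_{\text{new}}(x)&=\sigma^2_{\text{old}}(x)-\sum_{i,j}\lambda_i\lambda_j(\Kn)_{ij},\label{true}\\
\tilde\sigma^2_{\text{new}}(x)&=\sigma^2_{\text{old}}(x)-\sum_{i}\lambda_i^2(\Kn)_{ii}.\label{diag}
\end{align}
We call Eq.~(\ref{diag}) \emph{conservative} on the configuration if
\[
\delta:=\tilde\sigma^2_{\text{new}}(x)-\sigma^2_{\text{new}}(x)=\sum_{i\ne j}\lambda_i\lambda_j(\Kn)_{ij}\ \ge\ 0 .
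\]
Multiplying each $Z(y)$ by its own nonzero constant does not change the sign of $\delta$.

For a finite set $F\subset D$, we write $K_F$ for the covariance matrix and $Q=Q_F=K_F^{-1}$. An \emph{M-matrix} is an invertible matrix with nonpositive off-diagonal entries whose inverse has nonnegative entries. For a positive definite matrix, the first sign condition implies the second. We use two standard facts:
\begin{itemize}
\item The weight of $y$ in the prediction of $Z(x)$ from $F\setminus\{x\}$ is $-Q_{xy}/Q_{xx}$.
\item Conditioning on $Z(v)$ deletes row and column $v$ of $Q$. Marginalizing $Z(v)$ out also replaces each remaining entry $Q_{yz}$ by $Q_{yz}-Q_{yv}Q_{vz}/Q_{vv}$. Both operations preserve the M-matrix property.
\end{itemize}
For $0<H<1$, we consider the powered exponential kernel on $\R^d$ and the covariance of L\'evy's fractional Brownian field on $\R^d\setminus\{0\}$:
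\[
E_H(x,y)=\exp(-|x-y|^{2H}),\qquad B_H(x,y)=\tfrac12\left(|x|^{2H}+|y|^{2H}-|x-y|^{2H}\right).
\]

\subsection{A counterexample in the opposite direction}\label{rhombus}

The example of \cite{cg} has $C=B_{1/2}$, $d=1$, $n=0$, $k=2$ and $\delta=1/4$. Let us keep $n=0$ and $k=2$, and take $C=B_H$ in the complex plane, with $x_1=1$, $x_2=e^{-i\pi/3}$ and $x=e^{i\pi/3}$. Then
\[
\begin{pmatrix}\lambda_1\\ \lambda_2\end{pmatrix}
=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix}^{-1}\begin{pmatrix}1/2\\1-3^H/2\end{pmatrix}
=\begin{pmatrix}3^{H-1}\\1-2\cdot3^{H-1}\end{pmatrix},
\qquad \delta=\lambda_1\lambda_2 .
\]
So Eq.~(\ref{diag}) underestimates the variance as soon as $3^H>3/2$, that is $H>0.369\ldots$, and in particular in the Brownian case.

\subsection{Characterization of the conservative case}

\begin{prop} (Conservative updates and infinite divisibility)\label{id}
For a finite set $F\subset D$, the following are equivalent:
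\begin{enumerate}
\item[(a)] Eq.~(\ref{diag}) is conservative on all configurations taken from $F$;
\item[(b)] it is conservative on those with $k=2$;
\item[(c)] $SQ_FS$ is an M-matrix for some diagonal matrix $S$ with diagonal entries $\pm1$;
\item[(d)] the vector $(Z(y)^2)_{y\in F}$ is infinitely divisible.
\end{enumerate}
\end{prop}

\noindent
The equivalence of (c) and (d) is Bapat's theorem \cite{bapat} (see also \cite[Theorem A]{ek}). What remains to be proven is the link with Eq.~(\ref{diag}).

\begin{proof}
Assume (c). After changing signs, $Q_F$ is an M-matrix. The facts above show that, in every configuration, all weights and all entries of $\Kn$ are nonnegative. This gives (a), which contains (b).

Assume now that (c) fails. Join distinct points $y,z$ when $Q_{yz}\neq0$, and give this edge the sign of $-Q_{yz}$. Some cycle has a negative product of signs, since otherwise $S$ could be built along a spanning forest \cite{harary}. A shortest such cycle has no chord, because a chord would split it into two shorter cycles, one of them negative.

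Let $\Xo$ consist of the points of $F$ outside this cycle, and condition on them. If the cycle has more than three vertices, marginalize one of them out. Its two neighbours become joined by an edge carrying the product of the two removed signs, and the other edges are unchanged. Repeating this and rescaling, we obtain three points whose precision matrix given $\Xo$ is
\[
T=\begin{pmatrix}1&-a&-b\\-a&1&-c\\-b&-c&1\end{pmatrix},\qquad abc<0 .
\]
Order them so that $|a|,|b|\le|c|<1$. Take the first point as target and the other two as batch. The weights are $a$ and $b$, and $(\Kn)_{12}=(c+ab)/\det T$. Hence
$\delta=2|ab|\,(|ab|-|c|)/\det T<0$, and (b) fails.
\end{proof}

For $E_H$ and $B_H$, condition (c) reduces to a Fermat--Weber location problem. We \emph{define} $N_d(H)$ as the supremum of the integers $N$ such that every function
\begin{equation}\label{U}
U(x)=\sum_j w_j|x-x_j|^{2H},\qquad w_j>0,
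\end{equation}
with at most $N$ sites $x_j\in\R^d$, attains its minimum over $\R^d$ at a site. Corollary~\ref{main} shows that this is the number described in the introduction.

\begin{prop} (Signs of Kriging weights in terms of a location problem)\label{weber}
For $d\ge1$ and $N\ge2$, the following are equivalent:
\begin{enumerate}
\item[(a)] $N\le N_d(H)$;
\item[(b)] for the variogram $|x-y|^{2H}$, all Ordinary Kriging weights based on at most $N$ observations are nonnegative;
\item[(c)] for $C=B_H$, $Q_F$ is an M-matrix whenever $|F|\le N$;
\item[(d)] for $C=E_H$, $Q_F$ is an M-matrix whenever $|F|\le N+1$.
\end{enumerate}
\end{prop}

\begin{cor} (Number of observations for which Eq.~(\ref{diag}) is conservative)\label{main}
Let $d\ge2$ and $m\ge2$. Eq.~(\ref{diag}) is conservative on all configurations with $n+k\le m$ if and only if
\[
m\le N_d(H)\quad\text{for }C=E_H,\qquad\qquad m+1\le N_d(H)\quad\text{for }C=B_H .
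\]
The same conditions characterize the infinite divisibility of all $(m+1)$-dimensional marginals of $Z^2$.
\end{cor}

\noindent
The proofs use Kelvin's inversion, an energy maximization as in \cite{bjorck}, and two published results. First, for two or more distinct points, the matrix $(|y-z|^{2H})$ is invertible, and negative definite on vectors with zero sum \cite{schoenberg}. Second, if $G$ is the inverse of an M-matrix, so is its entrywise power $(G_{yz}^p)$ for every $p\ge1$ \cite{chen}.

\begin{proof}
The Ordinary Kriging weights for a design $P$ and a target $x\notin P$ are given by the unique solution $(\lambda,\mu)$ of
\begin{equation}\label{ok}
\sum_{z\in P}\lambda_z|y-z|^{2H}+\mu=|y-x|^{2H}\quad(y\in P),\qquad\sum_{z\in P}\lambda_z=1 .
\end{equation}
Put $z^*=(z-x)/|z-x|^2$, so that $|y^*-z^*|=|y-z|/(|y-x|\,|z-x|)$. Set $P'=\{0\}\cup\{z^*:z\in P\}$, $w_{z^*}=\lambda_z|z-x|^{2H}$ and $w_0=\mu$. Then Eq.~(\ref{ok}) becomes
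\begin{equation}\label{equil}
\sum_{z\in P'}w_z|y-z|^{2H}=1\qquad(y\in P').
\end{equation}
Up to translation, every finite set of at least two points is such a $P'$, with any chosen element as its origin. Hence (b) is equivalent to:
\begin{enumerate}
\item[(e)] the solution of Eq.~(\ref{equil}) is nonnegative whenever $2\le|P'|\le N+1$.
\end{enumerate}

Under (e), both $\lambda$ and $\mu$ are nonnegative in Eq.~(\ref{ok}). Take for $P$ the sites of (\ref{U}). Summing Eq.~(\ref{ok}) against the weights $w_j$ gives
$U(x)=\sum_z\lambda_zU(z)+\mu\sum_jw_j\ge\min_PU$, which is (a).

Conversely, assume (a). Let $w$ maximize $\sum w_yw_z|y-z|^{2H}$ among probability vectors on $P'$, with maximum $I>0$, and let $U=\sum w_z|\cdot-z|^{2H}$. Optimality gives $U\le I$ on $P'$, with equality on the support of $w$. If this support is not all of $P'$, it has at most $N$ points, so $U\ge I$ everywhere by (a). In both cases $w/I$ solves Eq.~(\ref{equil}), which gives (e).

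When $0\in P$, the numbers $(\lambda_z)_{z\ne0}$ are the Simple Kriging weights for $B_H$. A translation can place any point of $P$ at the origin, so (b) and (c) are equivalent.

Assume (b) and let $|F|\le N+1$. Translate $F$ so that $0\in F$, and let $Q$ be the precision matrix of $B_H$ on $F\setminus\{0\}$. The matrix $G_p=(1+2B_H(y,z)/p)_{y,z\in F}$ has an inverse with quadratic form
\[
u_0^2+\frac p2\sum_{y,z\ne0}Q_{yz}(u_y-u_0)(u_z-u_0).
\]
Its off-diagonal entries are $\frac p2Q_{yz}\le0$ and $-\frac p2\sum_zQ_{yz}=-\frac p2Q_{yy}\lambda_0\le0$, where $\lambda_0$ is the weight of the origin in Eq.~(\ref{ok}) for the target $y$. So $G_p$ and its entrywise $p$-th power are inverses of M-matrices. As $p\to\infty$, this power tends to the positive definite matrix with entries $e^{|y|^{2H}}E_H(y,z)e^{|z|^{2H}}$, and (d) follows.

Assume (d). By scaling, the Simple Kriging weights for $\exp(-t|y-z|^{2H})$ are nonnegative for every $t>0$. With $\mu=(1-\sum\lambda_z)/t$, they solve the system obtained from Eq.~(\ref{ok}) by replacing $|\cdot|^{2H}$ with $(1-\exp(-t|\cdot|^{2H}))/t$, and the last equation with $\sum\lambda_z+t\mu=1$. Letting $t\to0$ gives (b). This proves Proposition~\ref{weber}.

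For the corollary, note that if $K_F$ has positive entries and $SQ_FS$ is an M-matrix, then $SK_FS$ has nonnegative entries, so that all signs in $S$ are equal. Propositions~\ref{id} and \ref{weber} therefore settle the case of $E_H$, and that of $B_H$ with $H<1/2$. For $B_H$ with $H\ge1/2$, Section~\ref{rhombus} gives $\delta<0$ with $n+k=2$. It also gives a negative weight, so $N_d(H)\le2$. The statements being compared are then all false.
\end{proof}

\subsection{The threshold in high dimension and in the plane}

\begin{prop} (Exact threshold in high dimension)\label{high}
Let
\[
N_\infty(H)=\left\lfloor\frac1{1-2^{-H/(1-H)}}\right\rfloor .
\]
Then $N_d(H)\ge N_\infty(H)$ for all $d$, with equality if $d\ge N_\infty(H)$. Moreover, $N_2(H)$ is finite, and
\[
N_d(H)\le\frac1{1-(1+H)4^{-H}}\qquad(d\ge3).
\]
\end{prop}

\noindent
As $H\to0$, the two bounds for $d\ge3$ are about $1.44/H$ and $2.59/H$. The proof uses the known inequality (see \cite{jameson})
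\begin{equation}\label{power}
(a+b)^s\le a^s+b^s+(2^s-2)(ab)^{s/2}\qquad(a,b>0,\ 1\le s\le2).
\end{equation}
To check it, take $a=e^t$ and $b=e^{-t}$ with $t\ge0$. Both sides agree at $t=0$, and the inequality between their derivatives reads $(1-z)(1+z)^{s-1}\le1-z^s$, with $z=e^{-2t}$. Here the left side is convex in $s$, the right side is concave in $s$, and they agree at $s=1$ and $s=2$.

\begin{proof}
Put $s=1/(1-H)$ and $c=1-2^{1-s}$. Then $N_\infty=\lfloor1/c\rfloor$ and $2^H(1-c)^{1-H}=1$. If $H>1/2$, then $N_\infty=1$ and the lower bound is trivial.

Let $H\le1/2$, and let $U$ have $N\le1/c$ sites. Take any other point as origin, and put $r_j=|x_j|$ and $p_j=w_jr_j^{2H-2}$. Rescaling the weights and the space, we may assume $\sum p_j=1$ and $U(0)=\sum p_jr_j^2=1$. Let $M_{ij}=\big((r_i^{2/s}+r_j^{2/s})/2\big)^s$. Symmetrization and H\"older's inequality give
\begin{align*}
\sum_ip_iU(x_i)&=\sum_{i\ne j}p_ip_j|x_i-x_j|^{2H}M_{ij}^{1-H}\\
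&\le\Big(\sum_{i\ne j}p_ip_j|x_i-x_j|^2\Big)^H\Big(\sum_{i\ne j}p_ip_jM_{ij}\Big)^{1-H}.
\end{align*}
The first sum on the last line is $2-2|\sum p_jx_j|^2\le2$. By Eq.~(\ref{power}), $M_{ij}\le(1-c)(r_i^2+r_j^2)/2+c\,r_ir_j$. Hence
\[
\sum_{i\ne j}p_ip_jM_{ij}\le1-c+c\Big(\sum_jp_jr_j\Big)^2-\sum_jp_j^2r_j^2\le1-c ,
\]
by Cauchy--Schwarz and $cN\le1$. Thus $\sum p_iU(x_i)\le1=U(0)$. Some site therefore does at least as well as the origin, and $N_d\ge N_\infty$.

For the equality, give unit weights to the $N$ vertices of a regular simplex inscribed in the unit sphere of $\R^{N-1}$. Then $U(0)=N$, while $U(x_j)=N\,2^H(1-1/N)^{1-H}$. The latter is larger when $N=N_\infty+1$.

Finally, choose $N$ points of the unit sphere of $\R^3$ maximizing $\sum|x_i-x_j|^{2H}$, and give them unit weights. The average of $|\cdot-x_j|^{2H}$ over this sphere is $I=4^H/(1+H)$. Each $x_i$ maximizes $\sum_{j\ne i}|\cdot-x_j|^{2H}$ on the sphere, so $U(x_i)\ge(N-1)I$. This exceeds $U(0)=N$ when $N>1/(1-1/I)$. The same argument applies on the unit circle, where $I>1$ by Jensen's inequality, because $\log|\cdot-x_j|$ has average zero.
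\end{proof}

\begin{prop} (Sharp asymptotics in the plane)\label{plane}
\[
N_2(H)\sim\frac4H\log\frac1H\qquad(H\to0).
\]
\end{prop}

\noindent
The upper bound is an explicit design made of concentric rings. The lower bound borrows three classical devices: a normalization at a P\'olya peak, the choice of circles made in minimum modulus theorems \cite[Chapter 3]{boas}, and Moser's use of the logarithm of a positive solution \cite{moser}.

\begin{proof}
Identify $\R^2$ with $\mathbb C$, and put
\[
\alpha=2H,\qquad\Lambda=\log(1/\alpha),\qquad\ell(\rho)=(\rho^\alpha-1)/\alpha\ \ge\ \log\rho .
\]
We must show that $N_2\sim8\Lambda/\alpha$, and we take $\alpha$ small throughout. When the origin is not a site, write $r_j=|x_j|$, $q_j=w_jr_j^\alpha$ and
\begin{equation}\label{u}
u(x)=\frac{U(x)-U(0)}\alpha=\sum_jq_j\,\ell(|1-x/x_j|).
\end{equation}

\medskip\noindent\emph{Upper bound.}
Fix $h\in(0,1)$. Let $S_l=\sum_{i=1}^lih\,e^{-4ih}$, which increases to $S=h/(4\sinh^2 2h)$, and fix $l_0$ with $S_{l_0}>S/(1+h)$. Put
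\[
M=\left\lceil\frac{1+h}{\alpha S}\right\rceil,\qquad J=\left\lceil\frac{(1+h)\Lambda}{2h}\right\rceil .
\]
For $0\le l\le J$, ring $l$ consists of the $M$ sites $e^{lh}\omega$ with $\omega^M=1$, each with $q_j=e^{4lh}/M$. We show that $u>0$ at every site.

Let $x$ belong to ring $l$. Its own term in Eq.~(\ref{u}) is $-e^{4lh}/(\alpha M)\ge-e^{4lh}S/(1+h)$. In all other terms, bound $\ell$ below by $\log$. The rest of ring $l$ then contributes $e^{4lh}(\log M)/M\ge0$, and a ring $l'\ne l$ contributes
\[
\frac{e^{4l'h}}M\log\big|1-e^{(l-l')hM}\big|\ \ge\ e^{4l'h}\big((l-l')^+h-2e^{-hM}\big).
\]
Since $\sum_{l'}e^{4l'h}$ grows polynomially in $1/\alpha$, we get, uniformly in $l$,
\[
u(x)\ge e^{4lh}\big(S_l-S/(1+h)\big)-o(1).
\]
This is positive for $l\ge l_0$.

For $l<l_0$ the right side is bounded below, and we add back part of what was lost on ring $J$. For the sites $x_j$ of that ring, $z=x/x_j$ satisfies $e^{-Jh}\le|z|\le1/2$. At least a quarter of them have $\re z\le-|z|/2$, and hence $\log|1-z|\ge|z|/3$. Since $\ell(\rho)-\log\rho\ge\frac\alpha2\log^2\rho$ for $\rho\ge1$, the gain is at least $\alpha e^{2Jh}/72\ge\alpha^{-h}/72$, which tends to infinity.

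So $U$ is smaller at the origin than at every site, and
\[
N_2<(J+1)M\sim(1+h)^2\,\frac{2\sinh^2 2h}{h^2}\,\frac\Lambda\alpha .
\]
Letting $h\to0$ gives $\limsup\alpha N_2/\Lambda\le8$.

\medskip\noindent\emph{Lower bound.}
Fix $1<\beta<\gamma<2$. Below, $\kappa$ denotes constants depending only on $\beta$ and $\gamma$. Suppose that $U$ has $N$ sites and attains its minimum at another point, which we take as origin. Then $u\ge0$, and $\nabla u(0)=0$ gives $\sum q_j/x_j=0$.

Rescale the plane and the weights so that $r^{-\gamma}\sum_{r_j\le r}q_j$ has maximum $1$, attained at $r=1$. Dyadic summation gives
\begin{equation}\label{dyadic}
\sum_{r_j\le r}q_j\le r^\gamma,\qquad\sum_jq_j\min\Big(\frac r{r_j},\frac{r^2}{r_j^2}\Big)\le\kappa r^\gamma\qquad(r>0).
\end{equation}
We can write $u(x)=\sum q_jg(x/x_j)$ with $g(z)=\ell(|1-z|)+\re z$, and
\begin{equation}\label{g}
|g(z)|\le\kappa\min(|z|,|z|^2),\qquad|\nabla g(z)|\le\kappa\min(1,|z|)\qquad\text{if }|1-z|\ge1/2 .
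\end{equation}

\medskip\noindent\emph{Step 1: a circle around each site.}
We claim that for each $j$ there is $\varepsilon_j\in[\alpha^4,1/2]$ such that
\begin{equation}\label{circle}
u(x)\ge q_j\varepsilon_j^\alpha/\alpha-\kappa\alpha^2\Lambda r_j^\gamma\qquad\text{if }|x-x_j|=\varepsilon_jr_j .
\end{equation}
Let $|x-x_j|=sr_j$ with $s\le1/2$, and consider $u(x)-u(x_j)$. Call an index $i$ \emph{near} if $r_j/4\le r_i\le4r_j$. By Eqs.~(\ref{dyadic}) and (\ref{g}), the other indices and the linear parts $\re(x/x_i)$ of the near terms together contribute at least $-\kappa sr_j^\gamma$. The $\ell$-part of term $j$ contributes $q_js^\alpha/\alpha$. For near $i\ne j$, we use $\ell(\rho')-\ell(\rho)\ge\rho^\alpha\log(\rho'/\rho)$ and the triangle inequality. As $u(x_j)\ge0$, we obtain
\[
u(x)\ge q_js^\alpha/\alpha+R(s),\qquad R(s)=\sum_{i\ne j\text{ near}}c_i\log|1-s/s_i|-\kappa sr_j^\gamma,
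\]
where $s_i=|x_i-x_j|/r_j$, $c_i=q_i|1-x_j/x_i|^\alpha$ and $\sum c_i\le\kappa r_j^\gamma$.

The function $t^{-3/2}\log|1-t|$ is negative for $t<2$ and positive for $t>2$. Its integral over $(0,\infty)$ is zero: integrate by parts, then substitute $t\mapsto1/t$ in the principal value. All its tail integrals are therefore nonnegative. For $s_i\ge\alpha^4/2$, this gives
\[
\int_{\alpha^4}^{1/2}\log|1-s/s_i|\,\frac{ds}{s^{3/2}}\ \ge\ -\int_{1/2}^\infty\log(1+s/s_i)\,\frac{ds}{s^{3/2}}\ \ge\ -\kappa\Lambda .
\]
For smaller $s_i$ the integrand on the left is nonnegative. Hence $\int_{\alpha^4}^{1/2}R(s)s^{-3/2}ds\ge-\kappa\Lambda r_j^\gamma$. Since $\int_{\alpha^4}^{1/2}s^{-3/2}ds\ge\alpha^{-2}$, the claim follows.

\medskip\noindent\emph{Step 2: the contribution of each site.}
Define
\[
v(x)=\sum_jq_j\,\ell\big(\max(|1-x/x_j|,\varepsilon_j)\big),\qquad b(x)=\alpha\Lambda^3|x|^\gamma .
\]
The function $v$ is locally Lipschitz and equals $u$ near the origin. Adding $\sum q_j\re(x/x_j)=0$ and using Eqs.~(\ref{dyadic}) and (\ref{g}), we get $0\le u\le v\le\kappa|x|^\gamma$. The distributional Laplacian of $v$ is
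\[
\Delta v=\sum_j2\pi q_j\varepsilon_j^\alpha\,\nu_j+f,\qquad
f(x)=\alpha\sum_j\frac{q_j}{r_j^2}\,|1-x/x_j|^{\alpha-2}\,\mathbf 1_{\{|1-x/x_j|>\varepsilon_j\}},
\]
where $\nu_j$ is the uniform probability on the circle of Step 1. On that circle, Eq.~(\ref{circle}) gives $v+b\ge q_j\varepsilon_j^\alpha/\alpha$. Each circle thus contributes a mass of at most $2\pi\alpha$ to the measure $\Delta v/(v+b)$.

Write $x=e^{t+i\varphi}$. Let $\eta=\Lambda^{-2}$ and $\zeta(t)=e^{\eta t}\chi(t)^4$, where $\chi:\R\to[0,1]$ is a fixed smooth function equal to $1$ for $t\le1$ and to $0$ for $t\ge2$. We have
$\int_{|1-z|>\alpha^4}|z|^{\eta-\gamma}|1-z|^{\alpha-2}\,dz\le\kappa\Lambda$, where $dz$ is area measure. Hence
\[
\int\frac{\zeta f}b\,dx\le\frac\kappa{\Lambda^3}\Big(\Lambda\sum_{r_j\le2e^2}q_jr_j^{\eta-\gamma}+\sum_{r_j>2e^2}q_jr_j^{-2}\Big)\le\kappa ,
\]
because the two sums are at most $\kappa/\eta$ and $\kappa$, by Eq.~(\ref{dyadic}). Altogether,
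\begin{equation}\label{budget}
\frac1{2\pi}\int\frac{\zeta\,\Delta v}{v+b}\le e^{2\eta}\alpha N+\kappa .
\end{equation}

\medskip\noindent\emph{Step 3: a lower bound for the same integral.}
We now differentiate in the coordinates $(t,\varphi)$, which leaves the measure $\Delta v$ unchanged. Put
\[
\psi=\log(1+v/b),\qquad L=\log\frac1{\alpha\Lambda^3}\sim\Lambda .
\]
Then $0\le\psi\le L+\kappa$. Since $v$ is smooth and vanishes to second order at the origin, $\psi$ and $\nabla\psi$ decay exponentially as $t\to-\infty$. From $v+b=be^\psi$ we get, in the sense of distributions,
\[
\frac{\Delta v}{v+b}=\Delta\psi+\psi_\varphi^2+\psi_t^2+2\gamma\psi_t+\gamma^2(1-e^{-\psi}).
\]
Let $\Phi(\psi)=2(\gamma+\beta)\psi-2\beta(1-e^{-\psi})$. As $\psi_t^2+\beta^2(1-e^{-\psi})\ge2\beta(1-e^{-\psi})\psi_t$, the last three terms above sum to at least $\partial_t\Phi(\psi)+(\gamma^2-\beta^2)(1-e^{-\psi})$. After integration by parts, the left side of Eq.~(\ref{budget}) is therefore at least
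\begin{equation}\label{cost}
\iint\Big[\zeta''\psi-\zeta'\Phi(\psi)+\zeta\psi_\varphi^2+(\gamma^2-\beta^2)\zeta(1-e^{-\psi})\Big]\frac{d\varphi}{2\pi}\,dt .
\end{equation}

For $t\le1$ we have $\zeta''\ge0$, $\zeta'=\eta\zeta$, and $\Phi(\psi)\le8\psi\le8(1+\psi)(1-e^{-\psi})$. Since $\eta L\to0$, the integrand is nonnegative there.

For $1\le t\le2$, the inequality $\ell\ge\log$ and Jensen's formula show that the mean of $v$ over $\varphi$ is at least $\sum q_j\log^+(e^t/r_j)\ge\sum_{r_j\le1}q_j=1$. So $\max_\varphi\psi\ge L-4$. Writing $a(t)^2$ for the mean of $\psi_\varphi^2$ over $\varphi$, we deduce that $|\psi-L|\le\kappa(1+a(t))$ on the whole circle. The mean of the integrand is thus at least
\[
L\big(\zeta''-2(\gamma+\beta)\zeta'\big)-\kappa(|\zeta'|+|\zeta''|)(1+a)+\zeta a^2
\ \ge\ L\big(\zeta''-2(\gamma+\beta)\zeta'\big)-\kappa ,
\]
where we used $|\zeta'|+|\zeta''|\le\kappa\sqrt\zeta$. Integrating over $[1,2]$ shows that (\ref{cost}) is at least $Le^\eta(2\gamma+2\beta-\eta)-\kappa$.

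By Eq.~(\ref{budget}), $\alpha N\ge(2\gamma+2\beta-o(1))\Lambda$, uniformly in the sites and weights. This applies with $N=N_2+1$. Letting $\beta$ and $\gamma$ tend to $2$ gives $\liminf\alpha N_2/\Lambda\ge8$.
\end{proof}

\subsection{Interpretation on the counter-examples}

On the line with $H\le1/2$, the function (\ref{U}) is concave between consecutive sites and increases away from the extreme ones. Hence $N_1(H)=\infty$, and Propositions~\ref{id} and \ref{weber} show that Eq.~(\ref{diag}) is conservative on every configuration. No other choice of points could have reversed the sign observed in \cite{cg}. This also recovers the infinite divisibility proven in \cite{eisenbaum}.

In any dimension, Proposition~\ref{high} gives $N_d(H)\ge3$ as long as $3^H\le3/2$. The example of Section~\ref{rhombus} is therefore optimal: if two observations can make Eq.~(\ref{diag}) underestimate a variance for $B_H$, then these two do.

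\section{Conclusion}

Dropping the conditional covariances from the batch update is safe for all designs exactly when the squared field is infinitely divisible. For powered exponential and fractional Brownian kernels in dimension two or more, it is safe only up to a finite number of observations. We obtained this number exactly in high dimension, and asymptotically in the plane, where it is larger by a factor of order $\log(1/H)$. In a fixed dimension $d\ge3$ we obtained its order $1/H$, but not the sharp constant.

\begin{thebibliography}{99}
\bibitem{bapat} R. B. Bapat. Infinite divisibility of multivariate gamma distributions and M-matrices. \emph{Sankhy\=a Ser. A} 51 (1989), 73--78.
\bibitem{bjorck} G. Bj\"orck. Distributions of positive mass, which maximize a certain generalized energy integral. \emph{Ark. Mat.} 3 (1956), 255--269.
\bibitem{boas} R. P. Boas. \emph{Entire Functions}. Academic Press, 1954.
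\bibitem{chen} S. Chen. Proof of a conjecture concerning the Hadamard powers of inverse M-matrices. \emph{Linear Algebra Appl.} 422 (2007), 477--481.
\bibitem{cg} C. Chevalier and D. Ginsbourger. Corrected Kriging update formulae for batch-sequential data assimilation. arXiv:1203.6452, 2012.
\bibitem{eisenbaum} N. Eisenbaum. On the infinite divisibility of squared Gaussian processes. \emph{Probab. Theory Related Fields} 125 (2003), 381--392.
\bibitem{ek} N. Eisenbaum and H. Kaspi. A characterization of the infinitely divisible squared Gaussian processes. \emph{Ann. Probab.} 34 (2006), 728--742.
\bibitem{emery} X. Emery. The kriging update equations and their application to the selection of neighboring data. \emph{Comput. Geosci.} 13 (2009), 269--280.
\bibitem{griffiths} R. C. Griffiths. Characterization of infinitely divisible multivariate gamma distributions. \emph{J. Multivariate Anal.} 15 (1984).
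\bibitem{harary} F. Harary. On the notion of balance of a signed graph. \emph{Michigan Math. J.} 2 (1953), 143--146.
\bibitem{jameson} G. J. O. Jameson. Some inequalities for $(a+b)^p$ and $(a+b)^p+(a-b)^p$. \emph{Math. Gazette} 98 (2014), 96--103.
\bibitem{moser} J. Moser. On Harnack's theorem for elliptic differential equations. \emph{Comm. Pure Appl. Math.} 14 (1961), 577--591.
\bibitem{schoenberg} I. J. Schoenberg. On certain metric spaces arising from Euclidean spaces by a change of metric and their imbedding in Hilbert space. \emph{Ann. of Math.} 38 (1937), 787--793.
\end{thebibliography}

\end{document}
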